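# The Price of Oracle Error in Quantum Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries a quantum algorithm needs to solve a smooth minimax problem in dimension $d$ when function values are accurate only to within $\epsilon_0$. The two players have equal dimension.

Consider $\mu$-strongly-convex $\mu$-strongly-concave objectives with $L_1$-Lipschitz gradient, $L_1\ge3\mu$, and $L_2$-Lipschitz Hessian. For a sufficiently small target squared distance $\epsilon$, the complexity is governed by $\nu=\epsilon_0\sqrt{dL_2}\,\mu^{-3/2}\epsilon^{-3/4}$. It is $\tilde\Theta(\min\{d,L_1/\mu\}+\nu\sqrt d)$ when $\nu$ is below an absolute constant, and at least $e^{\Omega(\nu^2)}$ when $\nu$ is large.

For convex-concave objectives with unit parameters and $d\ge\epsilon^{-3}$, the largest error under which polynomially many queries find an $\epsilon$-saddle point is $\tilde\Theta(\epsilon^{3/2}/\sqrt d)$. Below this threshold, our convex-concave bounds match in $d$ and $\epsilon_0$, but in general not in $\epsilon$.

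## 1 Introduction

The subject of this paper is the saddle-point problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n}h(x,y)\tag{1}$$
for a smooth convex-concave function $h$. We write $d=2n$, $z=(x,y)$ and $f(z)=h(x,y)$. An algorithm may evaluate $f$ in superposition, and each value may be wrong by up to $\epsilon_0$.

Liu, Wan, Zhang, Sun and Lui [1] gave Hessian-aware methods for this model. They find an $\epsilon$-saddle point with $\tilde O(d+d^{2/3}\epsilon^{-2/3})$ queries, and solve the strongly-convex-strongly-concave problem with $\tilde O(d+d^{2/3}(L_2/\mu)^{2/3})$ queries. They leave lower bounds open.

Childs [2] and Augustino et al. [3] have since proved lower bounds for convex minimization that are nearly linear and linear in $d$, respectively. For condition number $\kappa=L_1/\mu$, the bound in [3] is $\Omega(\min\{d,\sqrt\kappa\})$. The extragradient method takes about $\kappa$ steps on (1), so a first question remains:

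*How many quantum queries does (1) require, and must this number grow with the dimension?*

The methods of [1] also need very precise values: their parameters force $\epsilon_0=O(d^{-8})$. Classical methods for strongly convex minimization tolerate errors of order $d^{-1/2}$ [4]. The speedup could therefore be an effect of the extra precision, which raises a second question:

*How does the complexity grow with the oracle error, and at what error does it stop being polynomial?*

The two questions are linked, because a well-conditioned problem depends on the dimension only through the oracle error. Our contributions are as follows.

- For strongly-convex-strongly-concave problems with $\kappa\ge3$, initial distance $R$ and $\sqrt\epsilon\le\min\{\mu/L_2,R/40\}$, we determine the complexity up to logarithmic factors, jointly in all parameters, whenever $\nu$ is below a constant (Theorems 4.3 and 5.1). The cost of the error is additive and does not involve $L_1$. One Hessian estimate suffices for the entire run.
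- In the same setting, with the other parameters fixed, the complexity is $\tilde\Theta(1+d\epsilon_0)$ up to $\epsilon_0\approx d^{-1/2}$. Classical algorithms need $\Omega(d)$ queries. Thus a nearly quadratic speedup survives almost until the problem becomes intractable.
- For convex-concave problems with unit parameters, we obtain $\tilde\Theta(\min\{d,\epsilon^{-1}\})$ for accurate oracles. For $d\ge\epsilon^{-3}$, we locate the largest tolerable error at $\tilde\Theta(\epsilon^{3/2}/\sqrt d)$ (Theorems 6.1 and 6.2).

Table 1: Queries needed for $\|z-z^*\|^2\le\epsilon$ in the strongly-convex-strongly-concave case. Our rows assume the conditions in the first item above.

| Result | Oracle error | Query complexity |
|---|---|---|
| Restart-HAQZO$^+$ [1] | $O(d^{-8})$ | $\tilde O(d+d^{2/3}(L_2/\mu)^{2/3})$ |
| Lower bound [3] | exact gradients | $\Omega(\min\{d,\sqrt\kappa\})$ |
| Theorem 4.3 | $\nu\le c$ | $\tilde O(\min\{d,\kappa\}+\nu\sqrt d)$ |
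| Theorem 5.1 | any | $\Omega(\min\{d,\kappa\}+\nu\sqrt d+e^{c\nu^2})$ |

Table 2: Queries needed for an $\epsilon$-saddle point in the convex-concave case, with $L_1=L_2=R=1$.

| Result | Oracle error | Query complexity |
|---|---|---|
| HAQZO$^+$ [1] | $O(d^{-8})$ | $\tilde O(d+d^{2/3}\epsilon^{-2/3})$ |
| Theorem 6.1 | $\epsilon_0\le c\epsilon^{3/2}/\sqrt d$ | $\tilde O(\epsilon^{-1}+d\epsilon_0\epsilon^{-7/4})$ |
| Theorem 6.1 | any | $\Omega(\min\{d,\epsilon^{-1}\}+d\epsilon_0\epsilon^{-1})$ |
| Theorem 6.2 | any | $\Omega(\exp(cd\min\{\epsilon_0^2\epsilon^{-3},\epsilon_0\}))$ |

Inexact quantum oracles have been studied for convex minimization with small errors [5] and for non-convex problems [6]. The latter work also uses smoothing, quantum mean estimation, and lower bounds from concentration of measure.

Classically, Risteski and Li [7] found the tolerable error for non-smooth convex functions. Loginov et al. [4] found it, up to a logarithmic factor, for smooth strongly convex functions. Their level corresponds to $\nu\approx1$, and our exponential term shows that quantum queries do not raise it. For convex functions with Lipschitz Hessian, they leave a gap between $\epsilon^{3/2}/\sqrt d$ and roughly $\epsilon/\sqrt d$. The hard instance in Theorem 6.2 is in effect a convex minimization problem, so it closes this gap in high dimension.

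## 2 Preliminaries

**Assumption 2.1.** The function $h$ is convex in $x$ and concave in $y$, and has a saddle point $z^*$ with $\|z^*\|\le R$. The maps $\nabla f$ and $\nabla^2f$ are $L_1$- and $L_2$-Lipschitz, and $|f(0)|\le L_1R^2$.

**Assumption 2.2.** In addition, $h$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

The paper [1] also assumes that $f$ is globally Lipschitz. This is incompatible with Assumption 2.2, and we omit it throughout.

Under Assumption 2.2, the goal is $\|\hat z-z^*\|^2\le\epsilon$. Under Assumption 2.1, the goal is an *$\epsilon$-saddle point*, meaning that $\|\hat z-z^*\|\le2R$ and
$$\max_{\|y-y^*\|\le2R}h(\hat x,y)-\min_{\|x-x^*\|\le2R}h(x,\hat y)\le\epsilon .$$

Let $J=\mathrm{diag}(I,-I)$ and $F=J\nabla f$. Given a ball $Z$, points $u_i\in Z$ and convex weights $\lambda_i$, put
$$\bar u=(\bar x,\bar y)=\sum_i\lambda_iu_i,\qquad \mathrm{Res}_F=\max_{z\in Z}\sum_i\lambda_i\langle F(u_i),u_i-z\rangle .$$
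Convexity and concavity give $h(\bar x,y)-h(x,\bar y)\le\mathrm{Res}_F$ for all $(x,y)\in Z$. If $F$ is $\mu$-strongly monotone, as it is under Assumption 2.2, and its zero $z^*$ lies in $Z$, then
$$\mu\|\bar u-z^*\|^2\le\mathrm{Res}_F.\tag{2}$$

**Definition 2.3 (Inexact evaluation oracle).** An algorithm knows all parameters, including $\epsilon_0>0$, and chooses an arbitrary finite set $X\subset\mathbb R^d$ of possible query points. A query applies
$$|z\rangle|a\rangle\mapsto|z\rangle|a\oplus\tilde f(z)\rangle,\qquad |\tilde f(z)-f(z)|\le\epsilon_0 .$$
Values are stored in a fixed-point format of sufficient range and spacing at most $\epsilon_0$, and $[\cdot]$ denotes rounding to this format. The algorithm must succeed with probability at least $2/3$ for every admissible pair $(f,\tilde f)$.

Only queries are counted. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\log(d\kappa R/\sqrt\epsilon)$ under Assumption 2.2, and powers of $\log(d/\epsilon)$ in Section 6.

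## 3 Derivative Estimation via Inexact Function Values

### 3.1 Gradient Estimator

Averaging over a very small neighbourhood turns an arbitrary bounded error into a Lipschitz perturbation. Quantum mean estimation computes this average to much better accuracy than $\epsilon_0$, and Jordan's algorithm [8] then reads off its gradient. Running Jordan's algorithm on an estimated expectation is an established idea [9, 10].

Let $\phi_s(t)=s^{-1/2}\cos(\pi t/2s)$ on $[-s,s]$, extended by zero. Then $\|\phi_s\|_2=1$ and $\|\phi_s'\|_2=\pi/2s$.

**Algorithm 1** SmoothedGradient$(\tilde g,\gamma,r)$

1. Set $s=\epsilon_0/\gamma$, $S=r/(4\sqrt d)$ and $\tau=4d/(\gamma r)$. Let $W$ have density $\prod_i\phi_s(w_i)^2$.
2. On a fine grid in $[-S,S]^d$, prepare amplitudes proportional to $\prod_i\phi_S(u_i)$.
3. Controlled on $u$, estimate the mean of $Y_u=\frac12(\tilde g(u+W)+\tilde g(u-W))$ to within $0.004/\tau$. Apply the phase $e^{\mathrm i\tau\cdot\text{estimate}}$ and undo the estimation.
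4. Measure in the Fourier basis, obtaining a frequency $p$. Return $p/\tau$.

**Lemma 3.1.** *Let $g\in C^1(\mathbb R^d)$ and $a=\nabla g(0)$, with a known bound $\|a\|\le G$. Suppose that $\|\nabla g(u)-a\|\le\gamma$ for $\|u\|\le r$, and that $g$ has an oracle of accuracy $\epsilon_0\le\gamma r/(4\sqrt d)$. Then Algorithm 1 makes $O(1+d\epsilon_0/(\gamma r))$ queries, and its output is within $C\gamma$ of $a$ with probability at least $0.9$.*

An *estimate of error $\gamma$* will mean one whose root-mean-square error is at most $\gamma$, and whose error exceeds $\gamma$ only with a prescribed inverse-polynomial probability.

**Lemma 3.2.** *Under Assumption 2.1, let $\|z-w\|\le D$. Up to logarithmic factors, estimates of error $\gamma$ have the following costs.*

*(a) For $\nabla f(z)$, the cost is $1+d\epsilon_0\sqrt{L_2}\,\gamma^{-3/2}$, provided $\gamma^{3/2}\ge C\sqrt{dL_2}\,\epsilon_0$.*

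*(b) For $\nabla f(z)-\nabla f(w)$, the cost is $1+d\epsilon_0L_2D\gamma^{-2}$, provided $\gamma^2\ge C\sqrt d\,L_2D\epsilon_0$.*

Part (b) plays the role of a Hessian-vector estimator.

### 3.2 Estimators with Small Bias

The next lemma is the multilevel debiasing of [11], which was used with quantum estimators in [12].

**Lemma 3.3.** *Let $0<2b\le\sigma$. Suppose that for each $\gamma\in[b,\sigma]$, a vector has an estimate of error $\gamma$ costing at most $q(\sigma/\gamma)^2$. Then it has an estimator with bias at most $b$, root-mean-square error at most $\sigma$, and expected cost $O(q\log^2(\sigma/b))$.*

## 4 A Near-Optimal Algorithm for Strongly-Convex Strongly-Concave Problems

From now on, under Assumption 2.2, we write
$$\delta=\sqrt\epsilon,\qquad \kappa=L_1/\mu,\qquad \nu=\frac{\epsilon_0\sqrt{dL_2}}{(\mu\delta)^{3/2}} .$$

A gradient of error $\mu\delta$ costs about $\nu\sqrt d$ queries. Using such a gradient in every iteration would multiply this cost by the iteration count. We instead compute one accurate gradient per restart and obtain the others from cheap differences, as in variance reduction [13].

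### 4.1 Two Subroutines

The first subroutine is stochastic extragradient [14] with a fixed Jacobian estimate $M$, reused as in [1]. Let $Z$ be the ball with center $w$ and radius $D$, and let $\Pi$ be the projection onto $Z$. Starting from $z_0=w$, iterate
$$u_t=\Pi\Big(z_t-\tfrac1{2\ell}\big(\hat F(z_t)+M(u_t-z_t)\big)\Big),\qquad z_{t+1}=\Pi\Big(z_t-\tfrac1{2\ell}\hat F(u_t)\Big).\tag{3}$$
The first equation has a solution by Brouwer's theorem, and finding it takes no further queries.

**Lemma 4.1.** *Suppose that $\|\nabla F-M\|\le\ell$ on $Z$. Suppose also that, given the past, each call to $\hat F$ has bias at most $b$ and root-mean-square error at most $\sigma$. Then $u_0,\dots,u_{T-1}$, with equal weights, satisfy*
$$\mathbb E\,\mathrm{Res}_F\le2\big(\ell D^2/T+\sigma^2/\ell+bD\big).$$

The second subroutine is the cutting-plane method with accuracy certificates [15].

**Lemma 4.2.** *Suppose that each evaluation at a point $u\in Z$ returns a vector $\hat F(u)$ of norm at most $G$. For any $\tau>0$, $O(d\log(2+DG/\tau))$ evaluations produce points and convex weights such that $\sum_i\lambda_i\langle\hat F(u_i),u_i-z\rangle\le\tau$ for all $z\in Z$.*

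### 4.2 The Restarted Method

**Algorithm 2** (with $c_1=1/2160$)

1. If $\kappa\le d$, set $w=0$, $D=R$, $M=0$ and $\ell=L_1$.
2. Otherwise set $D=d^{1/3}\delta$, and use gradient estimates $\hat\nabla f$ of error $\mu D/2$ as follows.
   - Apply Lemma 4.2 on $\{\|z\|\le R\}$ with $\tau=\mu D^2/2$, and set $w=\bar u$.
   - Let $H$ have columns $(\hat\nabla f(w+De_i)-\hat\nabla f(w))/D$. Set $M=JH$ and $\ell=5d^{5/6}\mu$.
3. While $D>\delta$, do the following.
   - Set $b=c_1\mu D$, $\sigma^2=c_1\mu\ell D^2$ and $T=\lceil\ell/(c_1\mu)\rceil$.
   - Compute an estimate $\hat g$ of $\nabla f(w)$ of error $b/2$.
   - Define $\hat F(z)=J(\hat g+\hat\Delta(z))$. Here $\hat\Delta(z)$ is a fresh estimator of $\nabla f(z)-\nabla f(w)$ from Lemmas 3.2(b) and 3.3, with parameters $b/2$ and $\sigma/2$.
   - Run (3) for $T$ steps, independently a logarithmic number of times. Replace $w$ by an output $\bar u$ that is within $D/3$ of a majority of the outputs, if there is one. Halve $D$.
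4. Return $w$.

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, let $\sqrt\epsilon\le\min\{\mu/L_2,R/40\}$ and $\nu\le c$. Then Algorithm 2, stopped after*
$$\tilde O\big(\min\{d,\kappa\}+\nu\sqrt d\big)=\tilde O\left(\min\Big\{d,\frac{L_1}{\mu}\Big\}+\frac{d\,\epsilon_0\sqrt{L_2}}{\mu^{3/2}\epsilon^{3/4}}\right)$$
*queries, returns $w$ with $\|w-z^*\|^2\le\epsilon$ with probability at least $2/3$.*

## 5 Matching Lower Bounds

**Theorem 5.1.** *Let $\kappa\ge3$, $\sqrt\epsilon\le\min\{\mu/L_2,R/40\}$ and $\epsilon_0>0$. Every quantum algorithm that achieves $\|\hat z-z^*\|^2\le\epsilon$ under Assumptions 2.1 and 2.2 makes*
$$\Omega\big(\min\{d,\kappa\}+\nu\sqrt d+e^{c\nu^2}\big)$$
*queries.*

Each term comes from one of the next three lemmas. The first uses the Haar-orthogonal ensemble and the reflection argument of [3]. Placing the matrix in the coupling between the players gives $\kappa$ in place of $\sqrt\kappa$.

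**Lemma 5.2.** *Let $k$ be even, with $4\le k\le n$ and $1+2\cdot10^6k\le\kappa$, and let $\delta\le R/40$. Then at least $k/2$ queries are needed, even for quadratic $f$.*

For the other two lemmas, let $(f_s)$ be a family indexed by a uniformly random $s\in\{\pm1\}^n$. Let $s^i$ denote $s$ with its $i$-th sign reversed.

The oracle writes digits, so nearby functions need not have nearby oracles. We therefore randomize the errors and keep them in superposition. A hybrid argument then charges each query only for the Hellinger distance between the error distributions. Related bounds are known for phase oracles [9] and for sampling oracles [16].

**Lemma 5.3.** *Suppose that $\sum_i|f_s(z)-f_{s^i}(z)|^2\le\Lambda^2$ for all $s$ and $z$. If an algorithm recovers an expected $0.6$ fraction of the signs for every $s$ and every $\epsilon_0$-accurate oracle, then it makes at least $\epsilon_0\sqrt n/(10\pi\Lambda)$ queries.*

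The third lemma is the hybrid argument of [17].

**Lemma 5.4.** *Suppose that no point is a solution for both $f_s$ and $f_{-s}$. Suppose also that some function $f_\circ$ satisfies $\Pr_s[|f_s(z)-f_\circ(z)|>\epsilon_0/2]\le p$ for every $z$. Then at least $1/(12\sqrt p)$ queries are needed.*

## 6 Extension to Convex-Concave Problems

In this section only Assumption 2.1 is imposed, with $L_1=L_2=R=1$. Let $Q$ be the number of queries needed to find an $\epsilon$-saddle point, where $\epsilon\le c$.

**Theorem 6.1.** *For every $\epsilon_0>0$, $Q=\Omega(\min\{d,\epsilon^{-1}\}+d\epsilon_0\epsilon^{-1})$. If $\epsilon_0\le c\epsilon^{3/2}/\sqrt d$, then $Q=\tilde O(\epsilon^{-1}+d\epsilon_0\epsilon^{-7/4})$. If $\epsilon_0\le c\epsilon^{3/2}/d$, then $Q=\tilde\Theta(\min\{d,\epsilon^{-1}\})$.*

The next result shows that, in high dimension, the error tolerated in Theorem 6.1 is optimal up to a logarithmic factor.

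**Theorem 6.2.** *For every $\epsilon_0>0$,*
$$Q\ge c\exp\big(cd\min\{\epsilon_0^2\epsilon^{-3},\epsilon_0\}\big).$$
*This holds even for globally $1$-Lipschitz $f$. In particular, if $d\ge\epsilon^{-3}$ and $\epsilon_0=\omega(\epsilon^{3/2}\log d/\sqrt d)$, then $Q$ is superpolynomial in $d$.*

The hard function has slope of order $\epsilon$ along a hidden unit segment. On the hyperplane orthogonal to the segment at its starting point, this slope fades outside a radius of order $\sqrt\epsilon$. The difficulty is to make it fade so quickly while keeping the function convex and its third derivative bounded.

## 7 Conclusion

For strongly-convex-strongly-concave problems in the range of Theorems 4.3 and 5.1, the bound of [1] can be improved to $\tilde\Theta(\min\{d,\kappa\}+\nu\sqrt d)$ and no further. Its term $d$ is necessary when $\kappa\gtrsim d$, and its term $d^{2/3}(L_2/\mu)^{2/3}$ can be removed. The admissible error rises from order $d^{-8}$ to order $d^{-1/2}$.

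We have not determined the power of $1/\epsilon$ that multiplies $d\epsilon_0$ in the convex-concave case. It lies between $1$ and $7/4$. Our bounds also do not match for $\sqrt\epsilon>\mu/L_2$ or for $\nu>c$, and we make no claim about gate complexity.

## References

[1] C. Liu, Z. Wan, J. Zhang, X. Sun, J. C. S. Lui. Quantum speedups for minimax optimization and beyond. NeurIPS, 2025.

[2] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.

[3] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035v2.

[4] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

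[5] B. Augustino et al. Fast convex optimization with quantum gradient methods. arXiv:2503.17356.

[6] W. Gong, C. Zhang, T. Li. Robustness of quantum algorithms for nonconvex optimization. ICLR, 2025.

[7] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.

[8] S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.

[9] A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. SODA, 2019.

[10] G. Ozgul, X. Li, M. Mahdavi, C. Wang. Quantum speedups for sampling and non-convex optimization with stochastic oracles. arXiv:2504.03626.

[11] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.

[12] A. Sidford, C. Zhang. Quantum speedups for stochastic optimization. NeurIPS, 2023.

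[13] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[14] A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.

[15] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.

[16] A. Belovs. Quantum algorithms for classical probability distributions. ESA, 2019.

[17] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.

[18] R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA, 2023.

[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

## A Auxiliary Lemmas

**Lemma A.1 ([18]).** *Suppose that a unitary generates a finite-valued real random variable with standard deviation at most $\sigma$. Then $O(1+\sigma/\eta)$ controlled uses of the unitary and its inverse estimate the mean to within $\eta$, with any fixed confidence.*

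**Lemma A.2 ([19, Chapter 3]).** *Let $k$ be even, and let $O$ be Haar distributed on one component of the orthogonal group $\mathrm O(k)$. Almost surely, $O$ has no real eigenvalue if $\det O=1$, and has simple eigenvalues $1$ and $-1$ if $\det O=-1$. The other eigenvalues form pairs $e^{\pm\mathrm i\theta}$, whose angles have expected density at most $k/\pi$ on $(0,\pi)$.*

**Lemma A.3.** *Suppose that each of $C\log(2/p)$ independent vectors is within $\gamma$ of $a$ with probability at least $0.9$. With probability at least $1-p$, some vector is within $2\gamma$ of a majority of them, and every such vector is within $3\gamma$ of $a$.*

*Proof.* By Hoeffding's inequality, a majority lie within $\gamma$ of $a$ with probability at least $1-p$. Any two majorities intersect. ∎

**Lemma A.4.** *For $r>0$ and a unit vector $v\in\mathbb R^n$, let*
$$\rho(x)=\sqrt{r^2+\|x\|^2},\qquad \psi_v(x)=r^2\langle v,x\rangle/\rho(x)^2 .$$
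*There is an absolute constant $C_0\ge1$ such that, for $0\le j\le3$,*
$$\|\nabla^j\rho\|\le C_0\rho^{1-j},\qquad\|\nabla^j\psi_v\|\le C_0r^2\rho^{-1-j}.$$
*Moreover, $\nabla^2\rho\succeq r^2\rho^{-3}I$ and $r^2\|x\|/\rho^2\le r/2$.*

*Proof.* We have $\|\nabla^j(\rho^2)\|\le2\rho^{2-j}$ and $\|\nabla^j\langle v,x\rangle\|\le\rho^{1-j}$. The chain and product rules give the first two bounds. The last two follow from $\nabla^2\rho=(\rho^2I-xx^\top)/\rho^3$ and $2r\|x\|\le\rho^2$. ∎

## B The Proofs of Section 3

### B.1 The Proof of Lemma 3.1

*Smoothing.* Extend $\tilde g$ by rounding its argument to a sufficiently fine grid. On $\|u\|\le3r/4$ we then have
$$\tilde g(u)=\langle a,u\rangle+q(u)+\eta(u),$$
where $q=g-\langle a,\cdot\rangle$ is $\gamma$-Lipschitz and $\eta$ is measurable with $|\eta|\le2\epsilon_0$. Since $s\le S$, all points $u\pm W$ have norm at most $r/2$. The rounded pair has a known finite distribution, so $Y_u$ can be generated with two queries.

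By symmetry of $W$,
$$\mathbb EY_u=\langle a,u\rangle+e(u),\qquad e(u)=\mathbb E(q+\eta)(u+W).$$

The function $-\log\phi_s^2$ has second derivative at least $\pi^2/2s^2$. The Brascamp–Lieb variance inequality therefore gives $\mathrm{Var}\,q(u\pm W)\le2s^2\gamma^2/\pi^2\le\epsilon_0^2$. The terms $\pm\langle a,W\rangle$ cancel in $Y_u$, so $Y_u$ has standard deviation at most $3\epsilon_0$.

Differentiating the density gives
$$\nabla\mathbb E\eta(u+W)=-\mathbb E[\eta(u+W)\Xi],\qquad \Xi_i=2\phi_s'(W_i)/\phi_s(W_i).$$
The $\Xi_i$ are independent and centered, with variance $\pi^2/s^2$. Cauchy–Schwarz in each unit direction bounds the norm of this gradient by $2\pi\epsilon_0/s=2\pi\gamma$. Hence $\|\nabla e\|\le8\gamma$. Also, $\nabla e$ has a known modulus of continuity, because $e$ is the convolution of a function of known oscillation with a fixed compactly supported $C^1$ kernel.

*The state.* Use the grid $\{-S,-S+\Delta,\dots,S-\Delta\}^d$, where $\Delta=2S/P$. Choose the integer $P$ so large that $\Delta\tau G\le\pi/2$ and, at every grid point,
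$$\sum_i|e(u+\Delta e_i)-e(u)|^2\le(9\gamma\Delta)^2 .$$

The normalized initial amplitudes are $\varphi(u)=\prod_i\sqrt{2/P}\cos(\pi u_i/2S)$. Run Lemma A.1 coherently with failure probability $10^{-6}$. This costs $O(1+\tau\epsilon_0)$ queries. After step 3, the state is within $0.004+2\cdot10^{-3}$ of
$$\Psi(u)=e^{\mathrm i\tau\langle a,u\rangle}\zeta(u),\qquad\zeta(u)=\varphi(u)e^{\mathrm i\tau e(u)} .$$

*The measurement.* Suppose that the state is exactly $\Psi$. The cyclic shift in coordinate $i$ has eigenvalue $e^{\mathrm i\Delta p_i}$ at frequency $p\in[-\pi/\Delta,\pi/\Delta)^d$. Since $\varphi$ vanishes on the faces $u_i=\pm S$,
$$\mathbb E\big|e^{\mathrm i\Delta(p_i-\tau a_i)}-1\big|^2=\sum_u|\zeta(u+\Delta e_i)-\zeta(u)|^2 .$$
A direct calculation gives
$$\sum_u|\varphi(u+\Delta e_i)-\varphi(u)|^2=4\sin^2(\pi/2P)\le(\pi\Delta/2S)^2.$$
Summing over $i$ and using $d/S^2=\tau^2\gamma^2$, we obtain
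$$\sum_i\mathbb E\big|e^{\mathrm i\Delta(p_i-\tau a_i)}-1\big|^2\le2d(\pi\Delta/2S)^2+2\tau^2(9\gamma\Delta)^2\le167\Delta^2\tau^2\gamma^2 .$$
All the angles lie in $[-3\pi/2,3\pi/2]$, where $|e^{\mathrm i\theta}-1|\ge0.3|\theta|$. Thus $\mathbb E\|p/\tau-a\|^2\le2000\gamma^2$, and the error is at most $200\gamma$ with probability at least $0.95$. The error in the state changes this probability by at most $0.006$. ∎

### B.2 The Proof of Lemma 3.2

Put $\gamma'=c\gamma$.

For (a), take $g(u)=\frac12(f(z+u)-f(z-u))$. Then $\|\nabla g(u)-\nabla f(z)\|\le L_2\|u\|^2/2$, so Lemma 3.1 applies with $\gamma'$ and $r=\sqrt{\gamma'/L_2}$. We may take $G=L_1(\|z\|+R)$.

For (b), take $g(u)=f(z+u)-f(w+u)$, which has an oracle of accuracy $2\epsilon_0$. Here $\|\nabla^2g\|\le L_2D$, so Lemma 3.1 applies with $r=\gamma'/(L_2D)$ and $G=L_1D$.

In both cases, the stated condition on $\gamma$ gives the accuracy condition of Lemma 3.1. Use Lemma A.3 to obtain error at most $\gamma/2$, except with a probability that is at most $\gamma^2/(8G^2)$ and at most the prescribed value. Projecting onto the ball of radius $G$ then makes the mean squared error at most $\gamma^2$. ∎

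### B.3 The Proof of Lemma 3.3

Let $K\ge0$ be the largest integer with $(1+9K)4^Kb^2\le\sigma^2/2$, and put $\gamma_k=2^{K-k}b$. Let $X_k$ and $X_k'$ be estimates of error $\gamma_k$, and let $B_k$ be Bernoulli with mean $4^{-k}$, all independent. Return
$$X_0+\sum_{k=1}^K4^kB_k(X_k-X_{k-1}'),$$
computing only the terms with $B_k=1$.

The mean is $\mathbb EX_K$, so the bias is at most $b$. The variance is at most
$$\gamma_0^2+\sum_{k=1}^K4^k(3\gamma_k)^2=(1+9K)\gamma_0^2\le\sigma^2/2 .$$
The expected cost is at most $(2K+1)q(\sigma/\gamma_0)^2$. Maximality of $K$ gives $(\sigma/\gamma_0)^2\le8(10+9K)$. ∎

## C The Proofs of Section 4

### C.1 The Proof of Lemma 4.1

Put $\eta=1/2\ell$, $g_t=\hat F(u_t)$ and $m_t=\hat F(z_t)+M(u_t-z_t)$. For $z\in Z$, the two projections give
$$2\eta\langle g_t,z_{t+1}-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2-\|z_{t+1}-z_t\|^2,$$
$$2\eta\langle m_t,u_t-z_{t+1}\rangle\le\|z_{t+1}-z_t\|^2-\|u_t-z_{t+1}\|^2-\|u_t-z_t\|^2 .$$
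Add these, and apply Young's inequality to $2\eta\langle g_t-m_t,u_t-z_{t+1}\rangle$. This gives
$$2\eta\langle g_t,u_t-z\rangle\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+\eta^2\|g_t-m_t\|^2-\|u_t-z_t\|^2 .$$

Let $\xi_t$ and $\xi_t'$ be the estimation errors at $u_t$ and $z_t$. Then
$$\|g_t-m_t\|^2\le3\ell^2\|u_t-z_t\|^2+3\|\xi_t\|^2+3\|\xi_t'\|^2 .$$
Since $3\eta^2\ell^2\le1$, summing over $t$ yields
$$T\,\mathrm{Res}_F\le\ell D^2+\frac3{4\ell}\sum_t(\|\xi_t\|^2+\|\xi_t'\|^2)+D\Big\|\sum_t\xi_t\Big\|+\sum_t\langle\xi_t,w-u_t\rangle .$$
Split each $\xi_t$ into its conditional mean and a martingale difference. The last two terms then have total expectation at most $D\sigma\sqrt T+2TbD$. Finally, use $\sigma D/\sqrt T\le\ell D^2/2T+\sigma^2/2\ell$. ∎

### C.2 The Proof of Lemma 4.2

Starting from $K_0=Z$, let $u_i$ be the centroid of $K_{i-1}$, and put
$$K_i=\{z\in K_{i-1}:\langle\hat F(u_i),u_i-z\rangle\ge0\}.$$
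If some $\hat F(u_i)=0$, give that point all the weight. Otherwise, Grünbaum's inequality gives $\mathrm{vol}\,K_T\le(1-1/e)^T\mathrm{vol}\,Z$.

Suppose that some $z\in Z$ satisfies $\langle\hat F(u_i),u_i-z\rangle\ge\tau$ for all $i\le T$. Then $z+\theta(Z-z)\subseteq K_T$ for $\theta=\min\{1,\tau/(2DG)\}$. This contradicts the volume bound once $T\ge Cd\log(2+DG/\tau)$. Hence $\max_{z\in Z}\min_i\langle\hat F(u_i),u_i-z\rangle\le\tau$, and the minimax theorem supplies the weights. ∎

### C.3 The Proof of Theorem 4.3

Because $L_2\delta\le\mu$, every $D\ge\delta$ satisfies
$$\frac{\sqrt{dL_2}\,\epsilon_0}{(\mu D)^{3/2}}=\nu\Big(\frac\delta D\Big)^{3/2}\le\nu,\qquad \frac{\sqrt d\,L_2\epsilon_0}{\mu^2D}\le\nu\sqrt{\frac{L_2\delta}{\mu}}\le\nu.\tag{4}$$
All requested errors are at least $c_1\mu D/2$. So for $\nu\le c$, every use of Lemma 3.2 is admissible.

*Initialization.* We show that $\|w-z^*\|\le D$, and that $\|\nabla F-M\|\le\ell$ within distance $3D$ of $w$. This is immediate if $\kappa\le d$.

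Otherwise $D=d^{1/3}\delta$. By (4), each gradient in step 2 costs $\tilde O(1+\nu)$, so the step costs $\tilde O(d)$. Put $\Sigma^2=\sum_i\lambda_i\|u_i-z^*\|^2$. Strong monotonicity and Lemma 4.2 give
$$\mu\Sigma^2\le\mu D^2/2+\mu D\Sigma/2 .$$
Hence $\|w-z^*\|\le\Sigma\le D$.

Each column of $H$ has error at most $\mu+L_2D/2\le1.5d^{1/3}\mu$. Therefore $\|H-\nabla^2f(w)\|\le1.5d^{5/6}\mu$. Moving a distance $3D$ changes the Hessian by at most $3d^{1/3}\mu$, which proves the claim.

*One restart.* Suppose that $\|w-z^*\|\le D$ and that $\hat g$ is within $b/2$ of $\nabla f(w)$. The current ball contains $z^*$ and lies in the region considered above. The estimator $\hat F$ has bias at most $b$ and root-mean-square error at most $\sigma$. Lemma 4.1 and (2) give
$$\mathbb E\|\bar u-z^*\|^2\le6c_1D^2=D^2/360 .$$
Thus $\|\bar u-z^*\|\le D/6$ with probability at least $0.9$. By Lemma A.3, the new center is within $D/2$ of $z^*$ with high probability.

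*Cost.* By (4), the estimate $\hat g$ costs $\tilde O(1+\nu\sqrt d)$. By Lemmas 3.2(b) and 3.3, the differences in one restart have expected cost
$$T\cdot\tilde O\Big(1+\frac{d\epsilon_0L_2D}{\sigma^2}\Big)=\tilde O\Big(\frac\ell\mu+\frac{d\epsilon_0L_2}{\mu^2D}\Big)=\tilde O\Big(\frac\ell\mu+\nu\sqrt d\Big).$$
There are logarithmically many restarts, and $\ell/\mu=O(\min\{d,\kappa\})$. Choose the failure probabilities to sum to $0.1$. Stopping at ten times the expected cost adds at most $0.1$ to the failure probability. ∎

## D The Proofs of Section 5

### D.1 The Proof of Lemma 5.2

Put $\alpha=10^{-6}/k$ and $b=\alpha\sqrt kR/3$. For $O\in\mathrm O(k)$, let $A=I-O$ and
$$h_O(x,y)=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2+\frac\mu\alpha\langle y',Ax'-be_1\rangle,$$
where primes denote the first $k$ coordinates. The Hessian has norm at most $\mu+2\mu/\alpha\le L_1$.

With $B=(AA^\top+\alpha^2I)^{-1}$, the saddle point has $x'=bA^\top Be_1$ and $y'=-b\alpha Be_1$, and its other coordinates vanish. Hence
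$$\|z^*\|^2=R^2Y/9,\qquad Y=k\alpha^2e_1^\top Be_1 .$$

Draw $O$ from one component of $\mathrm O(k)$. An eigenvalue $e^{\mathrm i\theta}$ of $O$ gives the eigenvalue $4\sin^2(\theta/2)\ge(2\theta/\pi)^2$ of $AA^\top$. By conjugation invariance and Lemma A.2, the eigenvalues of $O$ other than $1$ contribute to $\mathbb EY$ at most
$$\frac{\alpha^2}4+\frac{2k}\pi\int_0^\infty\frac{\alpha^2\,d\theta}{(2\theta/\pi)^2+\alpha^2}=\frac{\alpha^2}4+\frac{\pi k\alpha}2\le2\cdot10^{-6}.$$

If $\det O=1$, Markov's inequality gives $\|z^*\|\le0.01R$ with probability at least $0.99$.

If $\det O=-1$, the eigenvalue $1$ contributes $ku_1^2$, where $u$ is uniform on the sphere. The density of $\sqrt ku_1$ is at most $0.4$, so $\Pr[Y<0.09]\le0.24$. Markov's inequality gives $\Pr[Y>9]\le0.12$. Thus $0.1R\le\|z^*\|\le R$ with probability at least $0.64$.

Run the algorithm on $[f_O]$, and accept if $\|\hat z\|\le0.05R$. Since $\delta\le0.025R$, the acceptance probability is at least $\frac23\cdot0.99=0.66$ on the first component. On the second, it is at most $1-\frac23\cdot0.64<0.58$.

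Now expand the acceptance probability of an $N$-query algorithm over pairs of computation paths. It is a finite sum of terms, each depending on the oracle at no more than $2N$ fixed points. Each term therefore depends on $O$ only through $Ox'_1,\dots,Ox'_{2N}$.

If $2N<k$, some reflection $V$ fixes all the vectors $x'_j$. The map $O\mapsto OV$ leaves the term unchanged and exchanges the Haar measures of the two components. The two acceptance probabilities would then be equal, a contradiction. ∎

### D.2 The Proof of Lemma 5.3

For each $z\in X$, adjoin a register $L^2(\mathbb R)$ with coordinate $q_z$, initialized to
$$\varphi_{s,z}(q_z)=\phi_{\epsilon_0/2}(q_z-f_s(z)).$$
Replace each query by the fixed unitary $U$ that, on query point $z$, XORs $[q_z]$ into the answer register. All operations commute with measurement of the $q_z$. The output is therefore distributed as if the algorithm had a random oracle $\tilde f(z)=[q_z]$, and every such oracle is $\epsilon_0$-accurate.

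Let $\Psi_s^t$ be the joint state after $t$ queries and the subsequent oracle-independent unitary. Let $p_{s,t}(z)$ be its weight on query point $z$.

Fix $s$ and $i$. Let $V_z$ rotate $\varphi_{s,z}$ to $\varphi_{s^i,z}$ within the plane that they span, and act as the identity on its orthogonal complement. Then
$$\|V_z-I\|=\|\varphi_{s,z}-\varphi_{s^i,z}\|\le\frac\pi{\epsilon_0}|f_s(z)-f_{s^i}(z)| .$$

Put $V=\bigotimes_zV_z$, so that $\Psi_{s^i}^0=V\Psi_s^0$. The unitary $V$ commutes with the algorithm's own operations. On the subspace with query point $z$, the query $U$ commutes with every $V_{z'}$ for $z'\ne z$. Thus $\|UV-VU\|\le2\|V_z-I\|$ on that subspace. Telescoping over the $N$ queries gives
$$\|\Psi_{s^i}^N-V\Psi_s^N\|\le\frac{2\pi}{\epsilon_0}\sum_{t<N}\Big(\sum_zp_{s,t}(z)\,|f_s(z)-f_{s^i}(z)|^2\Big)^{1/2}.$$

Since $V$ acts only on the adjoined registers, the left side bounds the total variation distance $\mathrm{TV}_{s,i}$ between the outputs for $s$ and $s^i$. The weights $p_{s,t}$ do not depend on $i$, so Jensen's inequality gives
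$$\frac1n\sum_i\mathrm{TV}_{s,i}\le\frac{2\pi N\Lambda}{\epsilon_0\sqrt n}.$$

The probabilities of guessing sign $i$ correctly under $s$ and under $s^i$ sum to at most $1+\mathrm{TV}_{s,i}$. Averaging over $s$ and $i$ yields $0.6\le\frac12+\pi N\Lambda/(\epsilon_0\sqrt n)$. ∎

### D.3 The Proof of Lemma 5.4

Let $\tilde f_s(z)=[f_\circ(z)]$ if $|f_s(z)-f_\circ(z)|\le\epsilon_0/2$, and let $\tilde f_s(z)=[f_s(z)]$ otherwise. This oracle is $\epsilon_0$-accurate.

Consider the run on $[f_\circ]$. Let $w_t(s)$ be the weight of its $t$-th query on the points where $\tilde f_s$ differs from $[f_\circ]$. Then $\mathbb E_sw_t(s)\le p$. The final states of the two runs differ by at most $2\sum_t\sqrt{w_t(s)}$, whose mean is at most $2N\sqrt p$.

The run on $[f_\circ]$ does not depend on $s$, so it solves $f_s$ with probability at most $1/2$. Hence $2N\sqrt p\ge1/6$. ∎

### D.4 The Proof of Theorem 5.1

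Put $a=10\mu\delta$, $r=10C_0\sqrt{\mu\delta/L_2}$ and $v=s/\sqrt n$. Define
$$f_s(z)=\mu\|x\|^2-\mu\|y\|^2-a\psi_v(x).$$
By Lemma A.4, the last term has Hessian of norm at most $a C_0/r=\sqrt{\mu\delta L_2}\le\mu$, and third derivative of norm at most $aC_0/r^2\le L_2$.

The Hessian in $x$ thus lies between $\mu I$ and $3\mu I$, and the gradient in $x$ at the origin is $-av$. By symmetry about the axis $v$, the saddle point is $(tv,0)$ with $10\delta/3\le t\le10\delta$. So $f_s$ satisfies both assumptions.

*The term $\nu\sqrt d$.* Suppose that $\|\hat x-tv\|\le\delta$. Each wrong sign of $\hat x$ contributes at least $t^2/n$ to the squared distance, so at most $0.09n$ signs are wrong. A correct algorithm therefore recovers an expected fraction of at least $\frac23\cdot0.91>0.6$. Moreover,
$$\sum_i|f_s(z)-f_{s^i}(z)|^2=\frac{4a^2}n\Big(\frac{r^2\|x\|}{\rho^2}\Big)^2\le\frac{a^2r^2}n .$$
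Since $ar=100C_0(\mu\delta)^{3/2}/\sqrt{L_2}$, Lemma 5.3 gives $N\ge n\epsilon_0/(10\pi ar)=\Omega(\nu\sqrt d)$.

*The term $e^{c\nu^2}$.* Hoeffding's inequality gives
$$\Pr_s\big[|\langle v,x\rangle|>\theta\|x\|\big]\le2e^{-n\theta^2/2}.\tag{5}$$
Take $f_\circ=\mu\|x\|^2-\mu\|y\|^2$ and $\theta=\epsilon_0/(ar)$. Outside the event in (5), we have $|f_s-f_\circ|\le\epsilon_0/2$. Since $t>\delta$, no point solves both $f_s$ and $f_{-s}$. Lemma 5.4 gives $N=\Omega(e^{c\nu^2})$, and in particular $N\ge1$.

*The term $\min\{d,\kappa\}$.* Apply Lemma 5.2 with the largest admissible $k$. If there is none, then $\min\{d,\kappa\}=O(1)$, and $N\ge1$ suffices. ∎

**Remark.** The same functions give the classical bound quoted in Section 1. Draw $v$ uniformly from the sphere. After at most $n/20$ exact classical queries, rotational invariance shows that its projection onto their span has expected squared norm at most $1/20$. The orthogonal part therefore has norm at least $1/2$ with probability at least $14/15$. Reversing this part preserves all answers and, on that event, moves the saddle point by more than $2\delta$. The success probability is at most $8/15$.

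## E The Proofs of Section 6

### E.1 The Proof of Theorem 6.1

*Lower bound.* Take $\mu=3200\epsilon$, $\delta=1/40$ and Hessian Lipschitz constant $\mu/\delta\le1$. Under Assumption 2.2,
$$h(\hat x,y^*)-h(x^*,\hat y)\ge\frac\mu2\|\hat z-z^*\|^2,$$
so an $\epsilon$-saddle point is within $\delta$ of $z^*$. Apply Theorem 5.1 with target squared distance $\delta^2$. Here $\kappa=\Theta(1/\epsilon)$ and $\nu=\epsilon_0\sqrt d/2\epsilon$.

*Upper bounds.* Put $\mu=\epsilon/33$, $F_\mu(z)=F(z)+\mu z$ and $Z=\{\|z\|\le4\}$. We claim that it suffices to achieve $\mathrm{Res}_{F_\mu}\le\mu$.

Strong monotonicity shows that the zero $z_\mu$ of $F_\mu$ satisfies $\|z_\mu-z^*\|\le\|F_\mu(z^*)\|/\mu\le1$. By (2), $\|\bar u-z_\mu\|\le1$, and so $\|\bar u-z^*\|\le2$. Also,
$$\mathrm{Res}_F\le\mathrm{Res}_{F_\mu}+32\mu\le\epsilon .$$
All comparison points in the definition of an $\epsilon$-saddle point lie in $Z$, because $1+2\sqrt2<4$. This proves the claim.

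Suppose that $\epsilon_0\le c\epsilon^{3/2}/\sqrt d$. Apply Lemma 4.1 to $F_\mu$ with $M=0$, $\ell=2$, $b=\sigma^2=c_2\epsilon$ and $T=\lceil1/(c_2\epsilon)\rceil$. A small enough constant $c_2$ gives $\mathbb E\,\mathrm{Res}_{F_\mu}\le\mu/10$. The residual is nonnegative by (2), so it is at most $\mu$ with probability at least $0.9$.

Lemmas 3.2(a) and 3.3 provide each estimate at expected cost $\tilde O(1+d\epsilon_0\epsilon^{-3/4})$. Stopping at ten times the expected total cost gives the bound $\tilde O(\epsilon^{-1}+d\epsilon_0\epsilon^{-7/4})$.

If $\epsilon_0\le c\epsilon^{3/2}/d$, this bound is $\tilde O(\epsilon^{-1})$. In that case gradients of error $\mu/16$ cost $\tilde O(1)$. Lemma 4.2 with $\tau=\mu/2$ then achieves $\mathrm{Res}_{F_\mu}\le\mu$ with $\tilde O(d)$ queries. ∎

### E.2 The Proof of Theorem 6.2

All constants in this proof are independent of $n$, of the unit vector $v$, and of $r\in(0,1]$. Write $t=\langle v,x\rangle$ and $x_\perp=x-tv$.

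*A convex function on a ball.* Put $A=C_0\rho+\psi_v$. Lemma A.4 shows that $A$ is nonnegative and convex, and that $\|\nabla^jA\|\le2C_0^2\rho^{1-j}$ for $j\le3$. With $C_1=6+2C_0^2$, define
$$B(x)=C_1^2+\|x\|^2+A(x),\qquad g_v(x)=\|x_\perp\|^2B(x)+\frac{r^2}2(t-1)^2 .$$

On $\|x\|\le3$, we have $B\ge C_1^2$, $\|\nabla B\|\le C_1$ and $\nabla^2B\succeq2I$. For any direction $u$,
$$\begin{aligned}\nabla^2g_v[u,u]&\ge2B\|u_\perp\|^2+4\langle x_\perp,u_\perp\rangle\langle\nabla B,u\rangle+2\|x_\perp\|^2\|u\|^2\\&\ge2\big(C_1\|u_\perp\|-\|x_\perp\|\|u\|\big)^2\ge0 .\end{aligned}$$

The $j$-th derivative of $\|x_\perp\|^2$ has norm at most $2\rho^{2-j}$. The product rule therefore gives $\|\nabla^j(\|x_\perp\|^2A)\|\le C\rho^{3-j}$ for $j\le3$. Hence $g_v$ and its first three derivatives are bounded by an absolute constant on this ball.

*Extension to the whole space.* Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a smooth convex function $\omega$ that vanishes on $[0,1]$, has $\omega''>0$ on $(1,4)$, and is affine on $[4,\infty)$. Put
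$$G_v(x)=\chi(\|x\|)g_v(x)+C_2\,\omega(\|x\|).$$

On the annulus $2\le\|x\|\le3$, the Hessian of $\omega(\|x\|)$ is at least $cI$, and that of $\chi g_v$ is bounded. Off the annulus, both Hessians are positive semidefinite. A large enough $C_2$ therefore makes $G_v$ convex, and also ensures $C_2\omega(2)\ge1$.

Choose $C_3\ge1$ so that
$$f_v(z)=\big(G_v(x)-\sqrt{1+\|y\|^2}\big)/C_3$$
has its first three derivatives bounded by $1$. Since $G_v\ge0=G_v(v)$, this function satisfies Assumption 2.1 with saddle point $(v,0)$.

*Solutions reveal the direction.* Set $r^2=4C_3\epsilon$, which is at most $1$ for $\epsilon\le c$. If $t\le0$, then $G_v(x)\ge r^2/2$, and the gap is at least $G_v(x)/C_3\ge2\epsilon$. So every $\epsilon$-saddle point has $\langle v,\hat x\rangle>0$. In particular, no point solves both $f_v$ and $f_{-v}$.

*Function values hide the direction.* Let
$$g_\circ(x)=\|x\|^2\big(C_1^2+\|x\|^2+C_0\rho\big)+r^2/2,$$
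and define $f_\circ$ from $g_\circ$ as $f_v$ was defined from $g_v$. The term $\|x\|^2\psi_v$ almost cancels the slope $-r^2t$. Indeed,
$$g_v-g_\circ=r^2t\Big(\frac{\|x\|^2}{\rho^2}-1\Big)-t^2\Big(B-\frac{r^2}2\Big)=-r^2\psi_v-t^2\Big(B-\frac{r^2}2\Big).$$
The functions $f_v$ and $f_\circ$ agree for $\|x\|\ge3$. By Lemma A.4, whenever $|t|\le\theta\|x\|$,
$$|f_v(z)-f_\circ(z)|\le C\big(\epsilon^{3/2}\theta+\theta^2\big).$$
This is at most $\epsilon_0/2$ for $\theta=c\min\{\epsilon_0\epsilon^{-3/2},\sqrt{\epsilon_0}\}$. Take $v=s/\sqrt n$. Then (5) and Lemma 5.4 give $Q\ge c\,e^{n\theta^2/4}$, which is the claimed bound.

Finally, let $d\ge\epsilon^{-3}$ and $\epsilon_0=K\epsilon^{3/2}\log d/\sqrt d$ with $K\ge1$. Both $d\epsilon_0^2\epsilon^{-3}$ and $d\epsilon_0$ are then at least $K\log d$, so $Q\ge c\,d^{cK}$. ∎
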